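\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Round Complexity of Instance-optimal Clipping\\ in the Shuffle Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping adapts the noise in a private sum to the dataset at hand. Dong, Luo, Fanti, Shi and Yi showed that, in the shuffle model, adapting to the \emph{scale} of the data takes no interaction. We ask how much interaction it takes to adapt to its \emph{shape}. Each of $n$ users holds a vector $x_i\in\{-U,\dots,U\}^d$, and the error in every direction $v$ should be within a ratio $\rho$ of $\max_i|\ip{v}{x_i}|$, up to the resolution of the grid. For fixed $d$, a trusted curator achieves a polylogarithmic ratio. We determine the best ratio of one-round robust shuffle protocols up to logarithmic factors. It is polylogarithmic for $d\le2$, $\min(n,\sqrt U)$ for $d=3$, and $\min(n,U)$ for $d\ge4$. For fixed $d\ge3$ and $0<\gamma<1$, we then show that $\Theta(\log U/\log n)$ rounds are necessary and sufficient for ratio $n^\gamma$. This holds both for robust sequential protocols with unlimited communication and for fully interactive protocols with constantly many messages per user. The same technique shows that estimating a Gaussian with condition number $\kappa$ under local differential privacy takes $\Theta(\log\kappa/\log n)$ rounds, already in the plane. Thus the recursion in private preconditioning cannot be removed in these models.
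\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \emph{shuffle model} of \emph{differential privacy} (DP) \cite{CSUZZ19,EFM19}, users send randomized messages through an anonymous channel, and the multiset that reaches the analyzer must be private. The model is attractive because it often attains the accuracy of a trusted curator with a single round of communication.

The basic example is \emph{summation}. User $i\in[n]$ holds $x_i\in\{-U,\dots,U\}^d$, and the analyzer wants $\Sum(D)=\sum_ix_i$, where $D=(x_1,\dots,x_n)$. Worst-case mechanisms add noise proportional to $U$, which is usually a very loose bound on the data. The \emph{clipping mechanism} first locates the data privately, and then adds noise proportional to $\max_i\|x_i\|$ \cite{HLY21,DY23}. This looks like a two-round procedure. Dong, Luo, Fanti, Shi and Yi \cite{DLFSY24} showed that one round of shuffling is enough.

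\textbf{Shape-Awareness.} For $d=1$, a clipping region is described by its scale. For $d>1$ it also has a shape. Correlated attributes place the data near a subspace that is not known in advance, and noise of size $\max_i\|x_i\|$ erases everything in the orthogonal directions. The instance-specific benchmark in direction $v$ is
\[\Max_v(D):=\max_i|\ip{v}{x_i}|.\]
Replacing one record by $0$ can move $\ip{v}{\Sum(D)}$ by this much. So any DP mechanism has, with constant probability, an error of $\Omega(\Max_v(D))$ in direction $v$ on $D$ or on that neighbor. We say that an estimate $\tilde S$ has \emph{ratio} $\rho$ if
\begin{equation}
\label{eq:ratio}
|\ip{v}{\tilde S-\Sum(D)}|\le\rho\cdot\big(\Max_v(D)+\|v\|_1\big)\qquad\text{for all }v\in\R^d .
\end{equation}
The term $\|v\|_1$ is the resolution of the integer grid. For $d=1$, this is the guarantee studied in \cite{DLFSY24}. In general it gives an instance-specific error bound in every norm at once. For fixed $d$ there are two trivial solutions: the output $0$ has ratio $n$, and a worst-case mechanism has ratio $O(U/\varepsilon)$.

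The standard way to adapt to the shape is \emph{private preconditioning} \cite{KLSU19,BDKU20}. One clips to the current region, estimates the covariance, shrinks the region, and repeats. A curator can iterate freely, but in a distributed system every iteration is a round of communication.

\textbf{Problem Statement.} Can these iterations be collapsed into one round, as the two steps of scalar clipping can? If not, how many rounds are needed?

\subsection{Our results}

We answer both questions. The iterations can be collapsed in two dimensions, and they cannot be collapsed in three. The obstacle is a dataset that lies on an unknown hyperplane through the origin. An estimate satisfying \eqref{eq:ratio} must lie very close to that hyperplane. In dimension two, a single user knows the hyperplane. In higher dimensions, a user knows only one point on it, and the distribution of the user's message is a Radon transform. This transform is smoothing, so one round reveals only a few more digits of the hyperplane.

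\begin{table}[t]
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{l|c|c|c}
\hline
Quantity & Dimension & Upper bound & Lower bound\\
\hline\hline
Ratio, one robust round & $1$ & $O(\log\log U/\varepsilon)$ \cite{DLFSY24} & \\
 & $2$ & $O(\log^{2.5}U/\varepsilon)$ & \\
 & $3$ & $O(\sqrt U\log^{1.5}U/\varepsilon)$ & $\Omega(\sqrt U/\varepsilon)$\\
 & $\ge4$ & $O(U/\varepsilon)$ \cite{BBGN20} & $\Omega(U/\varepsilon)$\\
\hline
Rounds for ratio $n^\gamma$ & $\ge3$ & $O(\log U/\log n)$ & $\Omega(\log U/\log n)$\\
\hline
Rounds for Gaussians, local-DP & $\ge2$ & $O(\log\kappa/\log n)$ & $\Omega(\log\kappa/\log n)$\\
\hline
\end{tabular}
\caption{Summary of results. All ratios are capped at $n$, and $d$ is fixed in the summation rows. The last two rows assume $U\ge n$ and $\kappa\ge n$. Entries without a citation are proved here.}
\label{tab:results}
\end{table}

\subsubsection{Contributions}

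Table~\ref{tab:results} lists our three results.

\textbf{(1) One-round summation.} Sections~\ref{sec:one} and~\ref{sec:robust} determine, up to logarithmic factors, the best ratio of one-round protocols that are \emph{robust}, meaning that they stay private if half of the users drop out. For $d=2$, a polylogarithmic ratio is possible. For $d=3$, the ratio is $\tilde\Theta(\min(n,\sqrt U/\varepsilon))$. For $d\ge4$, nothing improves on the two trivial solutions. The lower bounds allow any number of messages.

\smallskip
\textbf{(2) Multi-round summation.} With $r$ sequential robust rounds, the ratio is still $\Omega(U^{1/(2r)}/\varepsilon)$ for $d=3$ and $\Omega(U^{1/r}/\varepsilon)$ for $d\ge4$, up to a cap of $n/r$. In Section~\ref{sec:full}, we drop robustness and let the users keep state and speak in every round. If each user sends at most $m$ messages in total, then even ratio $n/4$ requires
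\[r=\Omega\Big(\frac{\log U}{\log(nd)+(m/d)\log(nm)}\Big).\]
Section~\ref{sec:multi} gives one protocol that matches both round bounds for fixed $d$, constant $m$ and ratio $n^\gamma$. With more rounds it reaches a polylogarithmic ratio, so a curator can reach that ratio too.

\smallskip
\textbf{(3) Gaussian estimation.} In Section~\ref{sec:gauss}, we estimate the mean of a Gaussian with unknown covariance and condition number at most $\kappa$, to within Mahalanobis distance $1$. Under local-DP, in every dimension $d\ge2$, this takes $\Theta(\log\kappa/\log n)$ rounds once $n\ge\mathrm{poly}(d,\log\kappa,1/\varepsilon)$. The lower bound holds for fully interactive protocols. It also covers shuffle protocols with $O(d)$ messages per user, and non-private protocols with $O(d\log n)$ bits per user.

\smallskip
Some restriction on shuffle protocols is necessary for such lower bounds. If neither robustness nor a message bound is imposed, one round can simulate a curator \cite{BEGI25}. If users may speak twice and send many messages, two rounds can simulate a curator even against a dishonest minority \cite{BHNS20}.

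\section{Related Work}

Under central-DP, instance-optimal sums and means were studied in \cite{HLY21,DY23}. Recursive preconditioning is due to Kamath, Li, Singhal and Ullman \cite{KLSU19} and was made practical in \cite{BDKU20}. With $\delta>0$, a curator can avoid any dependence on the condition number \cite{BGSUZ21}, although not knowing the covariance has a cost in samples \cite{GLSUZ26}. For worst-case data in low dimensions, a curator can find a point in the convex hull \cite{KSS20} and approximate directional widths \cite{GS21}. Our one-round protocol reduces summation to halfspace counting, whose private error was studied by Muthukrishnan and Nikolov \cite{MN12}. It also uses the dyadic partition of \cite{DLFSY24} and the barycentric spanners of \cite{AK04}.

Under shuffle-DP, robustness was formalized in \cite{BCJM21}, and sequential protocols were studied in \cite{CJMP22}. The user-by-user hybrid in Section~\ref{sec:robust} follows Cheu and Ullman \cite{CU21}. The fact that few messages carry little information is due to \cite{CGKM21,BHNS20}; Lemma~\ref{lm:dom} is an interactive version of the domination lemma in \cite{CGKM21}. The smoothing property of the Radon transform is classical \cite{Nat86}.

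One round is known to be weaker than many for several high-dimensional learning problems, in the local model \cite{DF20} and in the shuffle model \cite{ZTDMW26}. Lower bounds against several rounds of local-DP are known for pointer chasing \cite{JMR20}. Our hard instances are lines and planes in constant dimension. They have no analogue for univariate Gaussians, where one or two rounds suffice \cite{JKMW19}.

\section{Preliminaries}

Throughout, $U\ge2$ is a power of two, $n\ge2$, $\varepsilon\le1$ and $\delta\le1/n$. Our shuffle protocols take $\delta>0$. Logarithms have base $2$. The letters $C$ and $c$ denote large and small absolute constants, which may change between statements, and $O_d(\cdot)$ hides factors depending on $d$. Let
\[K(D):=\mathrm{conv}\{\pm x_1,\dots,\pm x_n\}+[-1,1]^d.\]
Then \eqref{eq:ratio} says that $\tilde S-\Sum(D)\in\rho K(D)$. A protocol has \emph{ratio} $\rho\ge1$ if this holds with probability at least $2/3$ on every $D$. A \emph{box} is the image of $[-1,1]^d$ under an invertible linear map.

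\subsection{Differential Privacy}

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for all events $Y$ and all $D,D'$ that differ in one record. We use post-processing and basic composition freely. Messages and public coins range over countable sets.

\begin{definition}[Interactive shuffle protocol]
In each of $r$ rounds, every user sends a multiset of messages, and the union of these multisets is published. A user's messages may depend on its identity, its input, its private coins (which persist between rounds), the public coins, and the earlier unions. The \emph{view} consists of the public coins and the $r$ unions, and it must be $(\varepsilon,\delta)$-DP. The output is computed from the view. The protocol is an \emph{$m$-message} protocol if no user ever sends more than $m$ messages in total.
\end{definition}

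\begin{definition}[Robust sequential protocol]
A protocol is \emph{sequential} if in each round only a batch $G$ of previously unused users speaks, where $G$ is determined by the view so far. It is \emph{robust} if, for every such view and every $H\subseteq G$ with $|H|\ge|G|/2$, the union of the messages sent by $H$ is $(\varepsilon,\delta)$-DP.
\end{definition}

The case $r=1$ gives one-round robust protocols. The protocols of \cite{DLFSY24} become robust when their noise is doubled.

\subsection{Sums and Histograms in Shuffle-DP}

We need two known one-round protocols for a batch of $N\ge C$ users. We calibrate each of them for $\lceil N/2\rceil$ users, which makes it robust.

\begin{lemma}[\cite{BBGN20}]
\label{lm:sum}
For any $\beta\in(0,1/2)$, there is a robust $(\varepsilon,\delta)$-DP protocol $\mathrm{RealSum}$ for summing $N$ numbers in $[-1,1]$, with $O(1+\log_N(1/(\varepsilon\delta\beta)))$ messages per user. Except with probability $\beta$, its error equals a random variable $Z$ satisfying $\E e^{sZ}\le e^{Cs^2/\varepsilon^2}$ for $|s|\le c\varepsilon$.
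\end{lemma}

This is the split-and-mix protocol of \cite[Sections 5--6]{BBGN20}. The variable $Z$ is the error of randomized rounding to multiples of $1/\lceil\sqrt N\rceil$, plus the users' shares of discrete Laplace noise. The modulus is chosen so that the sum wraps around with probability at most $\beta$.

\begin{lemma}[{\cite[Theorem 3.1]{BBGN19}}]
\label{lm:rr}
Suppose that each user holds an element of a finite set $\Gamma$. It sends a uniformly random element with probability $\zeta$, and its own element otherwise. If $1\ge\zeta\ge C|\Gamma|\log(2/\delta)/(\varepsilon^2N)$, this protocol is robust $(\varepsilon,\delta)$-DP.
\end{lemma}

\section{Our One-Round Protocol}
\label{sec:one}

In one dimension there are only $O(\log U)$ essentially different clipping intervals. In two dimensions there are already polynomially many essentially different boxes, so we cannot afford to try each one. Instead, the users will release approximate weights of halfspaces. These suffice both to choose a box and to compute the sum clipped to it.

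\subsection{Finding the Clipping Box}

Let $\Gamma\subset\R^d$ be finite and let $a:\Gamma\to\R_{\ge0}$. A \emph{range} is the intersection of $\Gamma$ with a halfspace. We write $a(H)=\sum_{g\in H}a(g)$.

\begin{lemma}
\label{lm:box}
Suppose we are given numbers $\tilde a(H)$ with $|\tilde a(H)-a(H)|\le T$ for all ranges $H$. From them we can determine a box $Q\supseteq[-1,1]^d$ and a vector $\tilde S$ with the following properties. For every symmetric convex body $K$ that contains $[-1,1]^d$ and the support of $a$,
\[Q\subseteq2dK,\qquad a(\Gamma\setminus Q)\le4dT,\qquad \tilde S-\sum_{g}a(g)g\in16d^2T\cdot K.\]
\end{lemma}

\begin{proof}
Let $H(v,\theta)=\{g\in\Gamma:\ip vg>\theta\}$. Call $v$ \emph{safe} if $\|v\|_1\le1$ and both $\tilde a(H(v,1))$ and $\tilde a(H(-v,1))$ are at most $T$. Every $v$ in the polar body $K^\circ$ is safe, so the safe vectors span $\R^d$. Choose safe $v_1,\dots,v_d$ for which $|\det(v_1,\dots,v_d)|$ is at least half of its supremum, and put
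\[Q=\{x:|\ip{v_l}x|\le1\text{ for all }l\in[d]\}.\]
This box contains $[-1,1]^d$. By Cramer's rule, every safe vector is a combination of the $v_l$ with coefficients in $[-2,2]$. Hence $\ip vx\le2d$ for $v\in K^\circ$ and $x\in Q$, which means $Q\subseteq2dK$. The set $\Gamma\setminus Q$ is a union of $2d$ ranges, each of weight at most $2T$.

Define $\tilde S$ by
\[\ip{v_l}{\tilde S}=\int_0^1\big(\tilde a(H(v_l,\theta))-\tilde a(H(-v_l,\theta))\big)\,d\theta,\qquad l\in[d].\]
Let $\mathrm{Clip}(g)\in Q$ be obtained by clipping each coordinate $\ip{v_l}g$ to $[-1,1]$. With $a$ in place of $\tilde a$, the formula above gives exactly $S':=\sum_ga(g)\mathrm{Clip}(g)$. Thus $\tilde S-S'\in2TQ$. Clipping moves only the points outside $Q$, so $S'-\sum_ga(g)g\in4dT(Q+K)$. Adding the two errors and using $Q\subseteq2dK$ finishes the proof.
\end{proof}

\subsection{Domain Partitioning}

Estimating halfspace weights on the full grid is too expensive. We save one dimension by partitioning the inputs according to their norm and pushing each part onto a surface. Let $\Gamma$ be the set of integer points $g$ with $\|g\|_\infty\in\{1,2,4,\dots,U\}$.

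For an input $x\ne0$, let $2^j$ be the least power of two that is at least $\|x\|_\infty$, and let $\bar x=2^jx/\|x\|_\infty$. Rounding the coordinates of $\bar x$ up and down expresses it as a convex combination of at most $2^{d-1}$ points of $\Gamma$. Multiply the coefficients by $\|x\|_\infty/2^j$ and call the results $a_x(g)$. Set $a_0\equiv0$. For every $x\in D$,
\begin{equation}
\label{eq:weights}
\sum_ga_x(g)\le1,\qquad\sum_ga_x(g)g=x,\qquad\mathrm{supp}(a_x)\subseteq2K(D).
\end{equation}

Assign each point of $\Gamma$ to one facet, containing it, of one of the cubes $[-2^j,2^j]^d$. Build a dyadic tree on each facet, which is a binary tree for $d=2$ and a quadtree for $d=3$. A \emph{cell} is the set of points assigned to a facet that lie under one node of its tree. Every point belongs to at most $\log U+3$ cells. We express each range as the disjoint union of the maximal cells that it contains. Algorithms~\ref{alg:rand} and~\ref{alg:ana} give the resulting protocol.

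\begin{algorithm}[t]
\LinesNumbered
\KwIn{$x_i$, $\varepsilon$, $\delta$, $n$, $U$}
$s\gets2^d(\log U+3)$\;
\For{every cell $W$}{
Run the randomizer of $\mathrm{RealSum}$ on $a_{x_i}(W)$ with budget $(\varepsilon/s,\delta/s)$\;
Send its messages, labeled with $W$\;}
\caption{Randomizer of $\mathrm{ShapeSumDP}$.}
\label{alg:rand}
\end{algorithm}

\begin{algorithm}[t]
\LinesNumbered
\KwIn{the shuffled messages}
For every cell, run the analyzer of $\mathrm{RealSum}$\;
For every range $H$, let $\tilde a(H)$ be the sum of the estimates for its maximal cells\;
\Return the vector $\tilde S$ of Lemma~\ref{lm:box}\;
\caption{Analyzer of $\mathrm{ShapeSumDP}$.}
\label{alg:ana}
\end{algorithm}

\begin{theorem}
\label{th:one}
For $n\ge C$, $\mathrm{ShapeSumDP}$ is a one-round robust $(\varepsilon,\delta)$-DP protocol. Its ratio is
\begin{enumerate}
\item $O(\log^{2.5}U/\varepsilon)$ for $d=2$;
\item $O(\sqrt U\log^{1.5}U/\varepsilon)$ for $d=3$.
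\end{enumerate}
\end{theorem}

\begin{proof}
For privacy, changing $x_i$ changes the input to at most $s$ instances of $\mathrm{RealSum}$. Basic composition then applies to the messages of any half of the users.

For utility, put $a=\sum_ia_{x_i}$. Consider a maximal cell of a range. Either it is a root, or the bounding hyperplane crosses its parent. A hyperplane crosses $O(2^{k(d-2)})$ nodes at depth $k$ of one tree. Summing over depths and facets, a range has at most $J$ maximal cells, where $J=O(\log^2U)$ for $d=2$ and $J=O(U)$ for $d=3$.

There are $U^{O(1)}$ cells and ranges. Choose $\beta=U^{-O(1)}$ in Lemma~\ref{lm:sum} so that, with probability $0.9$, no instance wraps around. The errors of different instances are independent. By the moment bound in that lemma and a union bound, with probability at least $2/3$ every range has error at most
\[T=O\Big(\frac s\varepsilon\big(\sqrt{J\log U}+\log U\big)\Big).\]
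By \eqref{eq:weights}, Lemma~\ref{lm:box} applies with $K=2K(D)$ and gives ratio $O(T)$.
\end{proof}

\noindent\textbf{Remark:} As written, the protocol sends $\mathrm{poly}(U)$ messages. For $d=2$, a range has only $O(\log^2U)$ cells, so we do not need independent errors. We may truncate each $a_{x_i}(W)$ to $\lceil\log n\rceil$ binary places and count the bits with the frequency estimation protocol of \cite{GGKPV21}. Both the ratio and the number of messages then become polylogarithmic.

\section{Lower Bound for Robust Protocols}
\label{sec:robust}

\subsection{A Hidden Hyperplane}

Let $p\ge1$. For $w=(w_0,\dots,w_p)$ and $t\in\R^p$, write $w(t)=w_0+\sum_{l\ge1}w_lt_l$. Fix a probability density $\phi$ on $\R^p$ with $\phi\le1$ and $\E_{t\sim\phi}\|t\|_1\le p$. We take $\phi$ uniform on $[0,1]^p$ for summation, and standard Gaussian in Section~\ref{sec:gauss}. Let $\mu_w$ be the law of $(t,w(t))$ for $t\sim\phi$. A point $(\hat t,\hat s)$ is \emph{$\sigma$-close} to $w$ if $|\hat s-w(\hat t)|\le\sigma$.

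A summation protocol with nontrivial ratio finds such a point. For $p\le d-2$, let $\mathrm{Enc}(t,s)$ be a point of $\{-U,\dots,U\}^d$ nearest to $U\cdot(1,t,\frac s{2p+2},0,\dots,0)$.

\begin{lemma}
\label{lm:reduce}
Let $w\in[0,2]^{p+1}$. Suppose that $k\ge4\rho$ users hold inputs $\mathrm{Enc}(t,w(t))$ for various $t\in[0,1]^p$, and the others hold $0$. From any $\tilde S$ satisfying \eqref{eq:ratio}, we can compute a point that is $8(p+1)/U$-close to $w$.
\end{lemma}

\begin{proof}
Number the coordinates from $0$. In the direction of coordinate $0$, \eqref{eq:ratio} gives $\tilde S_0\ge kU-\rho(U+1)\ge kU/2$. The vector $v=(-w_0,\dots,-w_p,2p+2,0,\dots,0)$ is orthogonal to all the inputs before rounding. Hence $\Max_v(D)\le\|v\|_1/2$, and
\[|\ip v{\tilde S}|\le(k/2+3\rho/2)\|v\|_1\le4k(p+1).\]
Take $\hat t=(\tilde S_1,\dots,\tilde S_p)/\tilde S_0$ and $\hat s=(2p+2)\tilde S_{p+1}/\tilde S_0$. Then $\hat s-w(\hat t)=\ip v{\tilde S}/\tilde S_0$.
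\end{proof}

We choose $w$ one scale at a time. Let $\eta\le1/2$, let $u_1,\dots,u_{r+1}$ be independent and uniform in $[0,1]^{p+1}$, and set
\[w^j=\sum_{l\le j}\eta^{l-1}u_l,\qquad w=w^{r+1}\in[0,2]^{p+1}.\]
We will show that round $j$ cannot distinguish $\mu_w$ from $\mu_{w^j}$. This leaves $u_{r+1}$ unknown at the end. Its coordinate $0$ is uniform, so
\begin{equation}
\label{eq:miss}
\Pr[(\hat t,\hat s)\text{ is }\eta^r/200\text{-close to }w]\le1/100
\end{equation}
whenever $u_{r+1}$ is independent of $(\hat t,\hat s,w^r)$.

\subsection{Smoothing}

A \emph{channel} $F$ is a randomized map from $\R^{p+1}$ to a countable set, and $F\mu$ is the law of its output on an input drawn from $\mu$. It is \emph{$(\varepsilon,\delta)$-private} if it is $(\varepsilon,\delta)$-DP as a mechanism on one record. It is \emph{$(\Lambda,\delta)$-dominated}, for $\Lambda\ge1$, if some distribution $\nu$ satisfies
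\[\sum_y\big(F(y|x)-\Lambda\nu(y)\big)_+\le\delta\qquad\text{for all }x.\]
Both properties are preserved by randomized pre-processing and post-processing.

\begin{lemma}
\label{lm:smooth}
Fix $j\in[r]$, the vectors $u_1,\dots,u_{j-1}$, and a channel $F$. Let $\Delta=\E\,\TV(F\mu_w,F\mu_{w^j})$, where $\TV$ is total variation distance and the expectation is over $u_j,\dots,u_{r+1}$.
\begin{enumerate}
\item If $F$ is $(\varepsilon,\delta)$-private, $p\in\{1,2\}$ and $\phi$ is uniform on $[0,1]^p$, then $\Delta\le2\delta+C\varepsilon\eta^{p/2}$.
\item If $F$ is $(\Lambda,\delta)$-dominated, then $\Delta\le\delta+Cp\big(\Xi\eta+\sqrt{\Lambda\Xi^{-p}}\big)$ for every $\Xi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $u_{j+1},\dots,u_{r+1}$, and precede $F$ by the map $(t,s)\mapsto(t,w^{j-1}(t)+\eta^{j-1}s)$. It then suffices to bound $\E_u\TV(F\mu_{u+h},F\mu_u)$, where $u$ is uniform in $[0,1]^{p+1}$ and $h$ is fixed with $\|h\|_\infty\le2\eta\le1$.

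\emph{A Plancherel identity.} Let $g(t,s)$ be bounded, with $\iint\phi(t)|g(t,s)|\,ds\,dt<\infty$. Put $Rg(z)=\int g\,d\mu_z$, and let $\hat g(t,\xi)$ be the Fourier transform of $g$ in $s$. Write $z=(z_0,z')$. The Fourier transform of $Rg$ in $z_0$ is
\[\int\phi(t)\,\hat g(t,\xi)\,e^{2\pi i\xi\ip{z'}t}\,dt .\]
This is in turn an inverse Fourier transform in $t$, evaluated at $\xi z'$. Applying Plancherel's theorem in $z_0$ and then in $z'$ gives
\begin{equation}
\label{eq:plancherel}
\int_{\R^{p+1}}|Rg(z)|^2\,dz=\iint|\xi|^{-p}\,|\hat g(t,\xi)|^2\,\phi(t)^2\,d\xi\,dt .
\end{equation}
Let $\|g\|^2=\iint\phi(t)g(t,s)^2\,ds\,dt$. Both $\mu_u$ and $\mu_{u+h}$ are supported on the set $\Omega=\{(t,s):|s|\le2(1+\|t\|_1)\}$, and $\|\mathbf 1_\Omega\|^2\le8p$.

\emph{Part 1.} Let $\nu=F(\cdot|0)$. Let $f_y(x)$ be $F(y|x)/\nu(y)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, with $f_y=1$ if $\nu(y)=0$. Privacy gives $\sum_y|F(y|x)-\nu(y)f_y(x)|\le2\delta$. Put $g_y=(f_y-1)\mathbf 1_\Omega$. Then $|g_y|\le2\varepsilon$ and
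\begin{equation}
\label{eq:tv}
\TV(F\mu_{u+h},F\mu_u)\le2\delta+\sum_y\nu(y)\,|Rg_y(u+h)-Rg_y(u)|.
\end{equation}
The difference inside the sum is $Rg'_y(u)$, where $g_y'(t,s)=g_y(t,s+h(t))-g_y(t,s)$. For $p\in\{1,2\}$ we have $|e^{i\theta}-1|^2\le2|\theta|^p$ and $|h(t)|\le6\eta$ on the support of $\phi$. Hence $|\hat g'_y|^2\le C(|\xi|\eta)^p|\hat g_y|^2$ there. By \eqref{eq:plancherel},
\[\E_u|Rg'_y(u)|^2\le C\eta^p\|g_y\|^2=O(\eta^p\varepsilon^2).\]
Part 1 follows from the Cauchy--Schwarz inequality.

\emph{Part 2.} Let $\nu$ be the dominating distribution, and put $g_y(x)=\min\{F(y|x)/\nu(y),\Lambda\}\mathbf 1_\Omega(x)$ when $\nu(y)>0$. Then \eqref{eq:tv} holds with $\delta$ in place of $2\delta$. Moreover,
\[\sum_y\nu(y)g_y(x)\le1\quad\text{for all }x,\qquad\sum_y\nu(y)\|g_y\|^2\le8p\Lambda.\]
Fix a real Schwartz function $\psi$ on $\R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Let $g_y^{\rm lo}$ be the convolution of $g_y$, in the variable $s$, with $\Xi\psi(\Xi s)$. Let $g_y^{\rm hi}=g_y-g_y^{\rm lo}$.

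The function $g_y^{\rm hi}$ has no frequencies with $|\xi|\le\Xi$, so \eqref{eq:plancherel} gives $\int|Rg_y^{\rm hi}|^2\le\Xi^{-p}\|g_y\|^2$. Both $u$ and $u+h$ have density at most $1$. By Cauchy--Schwarz, the high parts contribute at most $2\sqrt{8p\Lambda\Xi^{-p}}$ to the expectation of \eqref{eq:tv}.

The low parts satisfy $\sum_y\nu(y)|\partial_sg_y^{\rm lo}(t,s)|\le\Xi\|\psi'\|_1$ at every point. They therefore contribute at most $\Xi\|\psi'\|_1\,\E_t|h(t)|\le Cp\,\Xi\eta$.
\end{proof}

\subsection{One Scale per Round}

A user's messages need not be private by themselves, and the other users' messages may depend on $w$. To handle this, we give most users the input $0$. Their messages have a fixed distribution given the earlier view, and by robustness they protect any one additional user.

\begin{theorem}
\label{th:robust}
Let $\alpha=1/2$ if $d=3$, and $\alpha=1$ if $d\ge4$. For $1\le r\le\log U-13$, every $r$-round robust sequential $(\varepsilon,\delta)$-DP protocol has ratio
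\[\rho=\Omega\big(\min\{n/r,\ U^{\alpha/r}/\varepsilon\}\big).\]
\end{theorem}

\begin{proof}
Set $p=2\alpha$, $\eta=(4800/U)^{1/r}\le1/2$, and $k=100\rho$. Suppose, for a contradiction, that $k\le c\min\{n/r,\eta^{-\alpha}/\varepsilon\}$. Mark each user \emph{active} independently with probability $k/n$. Inactive users hold $0$.

In the \emph{real} execution, active users hold encodings of independent samples from $\mu_w$. In the \emph{ideal} execution, an active user who speaks in round $j$ takes its sample from $\mu_{w^j}$. Either execution aborts on reaching a batch in which more than half of the users are active.

The marks of a batch are independent of the view that selects it. By Markov's inequality, the real execution aborts with probability at most $2rk/n\le2c$. There are at least $4\rho$ active users with probability at least $0.99$. Also $8(p+1)/U\le\eta^r/200$. By Lemma~\ref{lm:reduce}, the real execution yields a point $\eta^r/200$-close to $w$ with probability at least $0.6$. By \eqref{eq:miss}, the ideal execution does so with probability at most $0.01$.

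We now bound the distance between the two executions, taken jointly with the marks and all the $u_l$. It is at most the sum over $j$ of the distance between the two conditional laws of round $j$, averaged over the ideal history. Condition on the marks, on $u_1,\dots,u_{j-1}$, and on the ideal view before round $j$. These are independent of $u_j,\dots,u_{r+1}$.

Suppose that the execution has not aborted. For an active user $i$ in the batch, let $F_i(x)$ be the union of its messages on input $\mathrm{Enc}(x)$ and the messages of the inactive users in the batch. Robustness implies that $F_i$ is $(\varepsilon,\delta)$-private. Switch the active users from $\mu_{w^j}$ to $\mu_w$ one at a time. Given all the $u_l$, the remaining active users send independent messages, so switching user $i$ costs at most $\TV(F_i\mu_w,F_i\mu_{w^j})$.

Each user is switched in at most one round, and the expected number of active users is $k$. By Lemma~\ref{lm:smooth}, the total distance is at most $k(2\delta+C\varepsilon\eta^\alpha)\le(2+C)c$. This is a contradiction when $c$ is small.
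\end{proof}

For $r=1$, this matches Theorem~\ref{th:one} when $d=3$, up to a factor of $\log^{1.5}U$. For fixed $d\ge4$, it is matched by the better of two protocols: output $0$, or run $\mathrm{RealSum}$ on each coordinate.

\section{Lower Bound for Fully Interactive Protocols}
\label{sec:full}

We now let every user speak in every round, and we do not assume robustness.

\subsection{Removing the Shuffler}

A \emph{blackboard protocol} is defined like an interactive shuffle protocol, except that messages are published together with their senders and no privacy is required. The \emph{board} consists of the public coins and everything written so far. We call the protocol \emph{$(\Lambda,\delta)$-dominated} if the following holds for every user $i$ and every joint distribution of the other inputs: the channel from $x_i$ to the final board is $(\Lambda,\delta)$-dominated.

A fully interactive local-DP protocol is one whose board is $(\varepsilon,\delta)$-DP, so it is $(e^\varepsilon,\delta)$-dominated. Suppose instead that each user writes at most $b$ bits in total, in slots whose lengths are determined by the board. Comparing with a user who writes random bits shows that the protocol is $(2^b,0)$-dominated.

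\begin{lemma}
\label{lm:dom}
Revealing the senders in an $m$-message $(\varepsilon,\delta)$-DP interactive shuffle protocol gives an $(e^\varepsilon(nm+1)^m,\delta)$-dominated blackboard protocol.
\end{lemma}

\begin{proof}
Fix $i$ and the distribution of the other inputs. Let $V$ be the view, and let $y$ be the multiset of messages of user $i$, labeled by round. Given $V$, there are at most $(nm+1)^m$ possibilities for $y$. Let $\nu$ draw $V$ as on input $x_i=0$, and then draw $y$ uniformly among these possibilities. With $\Lambda=e^\varepsilon(nm+1)^m$,
\begin{align*}
\sum_{V,y}\big(\Pr[V,y|x]-\Lambda\nu(V,y)\big)_+&\le\sum_{V,y}\big(\Pr[V,y|x]-e^\varepsilon\Pr[V|0]\big)_+\\
&\le\sum_V\big(\Pr[V|x]-e^\varepsilon\Pr[V|0]\big)_+\le\delta.
\end{align*}
The probability of a board depends on $x_i$ only through a factor determined by $x_i$, $V$ and $y$. Hence the board is a post-processing of $(V,y)$.
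\end{proof}

\subsection{Coupling Users Who Speak Repeatedly}

We again compare with an ideal execution, in which users behave in round $j$ as if their inputs came from $\mu_{w^j}$. There is a new difficulty. A user who changes distribution between rounds is not following the protocol, and domination says nothing about executions with such users. We resolve this by comparing the ideal execution with an honest one on an independently resampled hyperplane. A stopping argument keeps the loss in this comparison from compounding over the rounds.

\begin{theorem}
\label{th:board}
Let $\delta\le c/(nr)$ and $1/\eta=(Cpnr)^3\Lambda^{1/p}$. Run an $r$-round $(\Lambda,\delta)$-dominated blackboard protocol on $n$ independent samples from $\mu_w$, with $w$ drawn as in Section~\ref{sec:robust}. Any point computed from the board is $\eta^r/200$-close to $w$ with probability at most $1/10$.
\end{theorem}

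\begin{proof}
For a board $\pi$, let $q_0(\pi)$ be the probability of its public coins. Let $q_i^z(\pi)$ be the probability that user $i$, with an input drawn from $\mu_z$ and shown the successive prefixes of $\pi$, writes its part of $\pi$. Let $\sigma_i^z(\cdot|\pi)$ be the conditional law of what it writes next, defined arbitrarily if $q_i^z(\pi)=0$.

Given $w$, the real board has law $q_0\prod_iq_i^w$. Equivalently, in each round the users draw independently from $\sigma_i^w(\cdot|\pi)$. In the ideal execution, they draw from $\sigma_i^{w^j}(\cdot|\pi)$ in round $j$. As long as the two boards agree, we couple the two draws of each user maximally, independently across users. Let $A_j$ be the event that the boards agree through round $j$. By \eqref{eq:miss}, it suffices to prove $\Pr[\neg A_r]\le0.09$.

\emph{Stopping.} Let $\mathcal F_j$ be generated by $u_1,\dots,u_j$ and the ideal board through round $j$. It is independent of $u_{j+1},\dots,u_{r+1}$. Define
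\[b_j=\Pr[\neg A_j\mid\mathcal F_j],\qquad E_j=A_{j-1}\cap\neg A_j\cap\{b_{j-1}\le1/2\},\qquad E=\bigcup_{j\le r}E_j.\]
Let $\tau$ be the first $j\le r$ with $b_j>1/2$, and let $\tau=\infty$ if there is none. Since $\{\tau=j\}\in\mathcal F_j$,
\[\Pr[\tau=j]\le2\Pr[\tau=j,\ \neg A_j]\le2\Pr[\tau=j,\ E].\]
When $\tau=\infty$, the event $\neg A_r$ implies $E$. Summing over the values of $\tau$,
\begin{equation}
\label{eq:stop}
\Pr[\neg A_r]\le2\sum_{j\le r}\Pr[E_j].
\end{equation}

\emph{Comparison with an honest execution.} Fix $j$ and $u_1,\dots,u_{j-1}$. Let $w'$ be a conditionally independent copy of $w$. Consider a board $\pi$ through round $j-1$ that has positive ideal probability. Let $\bar q_i(\pi)$ be the product, over the rounds, of the ideal probabilities of what user $i$ writes. Let $m_i^w(\pi)$ be the same product, with each factor replaced by the minimum of the real and ideal probabilities. Then $m_i^w\le\min(q_i^w,\bar q_i)$. Given $w$, both executions produce $\pi$ with probability $q_0\prod_lm_l^w$.

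Suppose that $b_{j-1}\le1/2$ at $\pi$. This means $\prod_l\bar q_l\le2\,\E_{w'}\prod_lm_l^{w'}$. For any $i$, bound $m_i^{w'}$ by $\bar q_i$, and bound every other $m_l^{w'}$ by $q_l^{w'}$. Cancelling $\bar q_i$ gives $\prod_{l\ne i}\bar q_l\le2\,\E_{w'}\prod_{l\ne i}q_l^{w'}$. Therefore
\begin{equation}
\label{eq:honest}
q_0\prod_lm_l^w\ \le\ q_0\,q_i^w\prod_{l\ne i}\bar q_l\ \le\ 2\,q_0\,q_i^w\,\E_{w'}\prod_{l\ne i}q_l^{w'}.
\end{equation}

Define a channel $F_i$ as follows. On input $x$, it draws $w'$, gives $x$ to user $i$, and gives independent samples from $\mu_{w'}$ to the other users. It runs $j-1$ rounds, and outputs the board together with what user $i$ writes next. This channel is $(\Lambda,\delta)$-dominated, and it does not depend on $u_j,\dots,u_{r+1}$.

The right side of \eqref{eq:honest} is twice the probability of $\pi$ under $F_i\mu_w$. Under $F_i\mu_z$, the last part of the output has conditional law $\sigma_i^z(\cdot|\pi)$. A union bound over the users now gives
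\begin{align*}
\Pr[E_j\mid u_1,\dots,u_{r+1}]&\le2\sum_i\E_{\pi\sim F_i\mu_w}\TV\big(\sigma_i^w(\cdot|\pi),\sigma_i^{w^j}(\cdot|\pi)\big)\\
&\le4\sum_i\TV(F_i\mu_w,F_i\mu_{w^j}).
\end{align*}
The last step is the triangle inequality: the average distance between conditional laws is at most the distance between the joint laws plus the distance between the marginals.

\emph{Conclusion.} Apply part 2 of Lemma~\ref{lm:smooth} with $\Xi=(Cpnr)^2\Lambda^{1/p}$. Both $\Xi\eta$ and $\sqrt{\Lambda\Xi^{-p}}$ are at most $1/(Cpnr)$. By \eqref{eq:stop}, $\Pr[\neg A_r]\le8nr\delta+O(1/C)$. This is at most $0.09$ for suitable $c$ and $C$.
\end{proof}

\begin{theorem}
\label{th:full}
Let $d\ge3$, $1\le r\le n$ and $\delta\le c/n^2$. If an $r$-round $m$-message $(\varepsilon,\delta)$-DP interactive shuffle protocol has ratio at most $n/4$, then
\[r=\Omega\Big(\frac{\log U}{\log(nd)+(m/d)\log(nm)}\Big).\]
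\end{theorem}

\begin{proof}
Take $p=d-2$, and let every user encode a sample from $\mu_w$. By Lemma~\ref{lm:reduce}, we obtain a point $8d/U$-close to $w$ with probability at least $2/3$. Lemma~\ref{lm:dom} and Theorem~\ref{th:board} then force $8d/U>\eta^r/200$, where $\log(1/\eta)=O(\log(nd)+(m/d)\log(nm))$. Since $1600d\le1/\eta$, it follows that $(r+1)\log(1/\eta)\ge\log U$.
\end{proof}

\section{Our Multi-Round Protocol}
\label{sec:multi}

The protocol has an integer parameter $B$, with $2\le B\le n$, which is the factor gained in one round. In this section, let
\[M=4dB,\qquad\Gamma=\{-M,\dots,M\}^d,\qquad T=\lceil C|\Gamma|\log(n/\delta)/\varepsilon^2\rceil,\qquad\ell=\lceil\log_BU\rceil.\]
Users are called in a uniformly random order.

\subsection{Shrinking the Box}

A \emph{shrinking step} takes a box $P$ and a fresh batch of $N\ge T$ users. Let $A$ be a linear map with $AP=[-M,M]^d$. A user with $x_i\in P$ rounds $Ax_i$ to a nearest point $g_i\in\Gamma$, and any other user sets $g_i=0$. The batch reports the $g_i$ by Lemma~\ref{lm:rr} with $\zeta=T/(2N)$. The analyzer applies Lemma~\ref{lm:box} to the reported counts, obtains a box $Q$, and announces $P'=2A^{-1}Q$.

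\begin{lemma}
\label{lm:shrink}
With probability at least $1-2n^{-3}$, we have $P'\subseteq4dK(D)+P/B$, and at most $16dTn/N$ unused users lie in $P\setminus P'$.
\end{lemma}

\begin{proof}
Except with probability $n^{-3}$, at most $T$ users send a random element. Then all counts are accurate to within $T$. Lemma~\ref{lm:box} with $K=AK(D)+[-1,1]^d$ gives $P'\subseteq4d(K(D)+P/M)$, which is the first claim. It also shows that at most $4dT$ users of the batch have $g_i\notin Q$.

Fix $W\subseteq\Gamma$, and suppose that more than $16dTn/N$ of the users unused before this step have $g_i\in W$. By the Chernoff bound for sampling without replacement, the batch contains at most $4dT$ of them with probability at most $e^{-2dT}$. A union bound over the $2^{|\Gamma|}$ sets $W$ costs at most $n^{-3}$. Hence at most $16dTn/N$ unused users have $g_i\notin Q$. Finally, if $x_i\in P$ and $g_i\in Q$, then $Ax_i\in Q+[-1,1]^d\subseteq2Q$, so $x_i\in P'$.
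\end{proof}

\subsection{Summing While Shrinking}

Each user speaks once, so early users cannot wait for the final box. We therefore use phases of increasing size. Each phase learns a box from scratch, and sums its own inputs using the box from the preceding phase.

If $\ell T>n/4$, the protocol outputs $0$. Otherwise, let $L$ be the largest integer with $\ell TB^{L-1}\le n/4$. For $t=0,\dots,L-1$, phase $t$ consists of $\ell$ batches of $TB^t$ users. It starts from $[-U,U]^d$, performs $\ell$ shrinking steps, and ends with a box $P_t$. Phase $L$ is a single batch of all the remaining users, of whom there are at least $n/2$.

Every batch in a phase $t\ge1$ also estimates the sum of its vectors $x_i\mathbf 1[x_i\in P_{t-1}]$. It runs $d$ instances of $\mathrm{RealSum}$, each with budget $(\frac\varepsilon{2d},\frac\delta{2d})$ and $\beta=1/(dn^2)$, in coordinates that make $P_{t-1}$ the cube $[-1,1]^d$. The output is the sum of all these estimates.

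\begin{theorem}
\label{th:multi}
The protocol above has the following guarantees:
\begin{enumerate}
\item It is robust, sequential and $(\varepsilon,\delta)$-DP;
\item Its ratio is $O_d\big(B^{d+1}\log^2U\cdot\log n\cdot\log(n/\delta)/\varepsilon^2\big)$;
\item It uses at most $\lceil\log_Bn\rceil\lceil\log_BU\rceil+1$ rounds and $O_d(\log_B(n/\delta))$ messages per user.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\ell T>n/4$, the trivial ratio $n$ is within the claimed bound. We assume the opposite from now on.

For privacy, each user takes part in at most one shrinking step, which is robust $(\varepsilon/2,\delta/2)$-DP by the choice of $T$, and in at most $d$ instances of $\mathrm{RealSum}$. Basic composition applies.

For utility, there are at most $n$ shrinking steps, so Lemma~\ref{lm:shrink} holds for all of them with probability at least $0.9$. When it holds throughout phase $t$, iterating it gives
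\[P_t\subseteq8dK(D)+B^{-\ell}[-U,U]^d\subseteq9dK(D),\]
and at most $16d\ell n/B^t$ unused users lie outside $P_t$. Phase $t+1$ takes a uniform sample of at most $4\ell TB^{t+1}$ users from at least $n/2$. In expectation, at most $128d\ell^2TB$ of them lie outside $P_t$.

The sum omits these users, as well as the $\ell T$ users of phase $0$. By Markov's inequality, it omits $O(dL\ell^2TB)$ users in total, except with further probability $0.1$. Each omitted user contributes an error in $K(D)$. Except with further probability $0.1$, every batch in every phase $t\ge1$ has noise in $O_d(\log n/\varepsilon)\cdot P_{t-1}$. Adding all the errors gives ratio $O_d(L\ell^2TB)$, which is within the claimed bound.

For communication, there are $L\ell+1$ rounds, and $L\le\lceil\log_Bn\rceil$. Every batch has at least $B$ users, and $1/\varepsilon\le T\le n$. Lemma~\ref{lm:sum} then gives the number of messages.
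\end{proof}

The choice $B=2$ gives a polylogarithmic ratio for fixed $d$. The choice $B=\lceil n^{\gamma/(2d+2)}\rceil$, together with Theorems~\ref{th:robust} and~\ref{th:full}, gives the round complexity.

\begin{corollary}
\label{co:rounds}
Fix $d\ge3$, $\gamma\in(0,1)$ and $\varepsilon$. Let $\delta=n^{-a}$ for a constant $a>2$, and let $n\le U\le2^{n^{o(1)}}$. The number of rounds needed for ratio $n^\gamma$ is $\Theta(\log U/\log n)$. This holds for robust sequential protocols, and for $m$-message interactive protocols when $m$ is any sufficiently large constant.
\end{corollary}

\section{Gaussian Estimation}
\label{sec:gauss}

Our last application is the problem for which private preconditioning was introduced. The users hold independent samples from $\mathcal N(\theta,\Sigma)$ in $\R^d$, where $\|\theta\|_2\le1$ and $I/\kappa\preceq\Sigma\preceq I$ for a known $\kappa\ge2$. With probability at least $2/3$, the analyzer must output $\hat\theta$ with $\|\Sigma^{-1/2}(\hat\theta-\theta)\|_2\le1$. Learning the Gaussian to small constant total variation distance solves this problem, so the lower bound applies to that task too. The upper bound below is the recursion of \cite{KLSU19} run with local noise; we include it to show tightness.

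\begin{theorem}
\label{th:gauss}
Let $d\ge2$ and $0\le\delta\le c/n^2$.
\begin{enumerate}
\item Any $(\Lambda,\delta)$-dominated blackboard protocol for this problem with $1\le r\le n$ rounds has
\[r=\Omega\Big(\frac{\log\kappa}{\log(nd)+(\log\Lambda)/d}\Big).\]
\item If $n\ge(d\log\kappa/\varepsilon)^C$, the round complexity under fully interactive $(\varepsilon,\delta)$-local-DP is $\Theta(\lceil\log\kappa/\log n\rceil)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, take $p=d-1$ and let $\phi$ be standard Gaussian. Put $\sigma=16d^2/\sqrt\kappa$. We may assume $\sigma\le1$, since otherwise the bound is trivial. A user with $(t,s)\sim\mu_w$ privately draws $z\sim\mathcal N(0,1)$ and runs the protocol on $x=(t,s+\sigma z)/(4d)$. This preserves domination.

We have $4dx=(0,w_0)+G(t,z)$ for a matrix $G$ with $\|G\|\le1+2\sqrt p\le4d$ and $\|G^{-1}\|\le4d/\sigma$. So $x$ is Gaussian, with $\|\theta\|_2\le1$ and $I/\kappa\preceq\Sigma\preceq I$. Evaluated at $4dx$, the affine function $(t,s)\mapsto s-w(t)$ has mean $0$ and standard deviation $\sigma$. Hence $4d\hat\theta$ is $\sigma$-close to $w$ whenever the protocol succeeds. Theorem~\ref{th:board} gives $\sigma>\eta^r/200$, and taking logarithms proves part 1.

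For part 2, the lower bound is part 1 with $\Lambda=e^\varepsilon$. For the upper bound, let $\bar x=(1,x)$ and $S=\E\,\bar x\bar x^\top$, so that $I/(3\kappa)\preceq S\preceq3I$. The analyzer maintains a matrix $A\succeq S$, starting from $A=3I$.

In each of $r$ rounds, $\lfloor n/r\rfloor$ fresh users compute $y=A^{-1/2}\bar x$. Each coordinate of $y$ is Gaussian with second moment at most $1$. The users clip the coordinates at $O(\sqrt{\log(nd)})$, which with probability $0.9$ never changes anything. They release $yy^\top$ with Laplace noise of scale $O(d^2\log(nd)/\varepsilon)$ per entry, which is $\varepsilon$-DP.

By Chebyshev's inequality and the assumption on $n$, the symmetrized average has error at most $\lambda=n^{-1/4}$ in operator norm, except with probability $1/(10r)$. Undoing the change of coordinates gives $\hat S$ with $-\lambda A\preceq\hat S-S\preceq\lambda A$. The analyzer sets $A'=\hat S+\lambda A$, so that
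\[S\preceq A'\preceq S+2\lambda A.\]
After $O(\lceil\log\kappa/\log n\rceil)$ rounds we have $A\preceq3S$. One more round gives $(1-3\lambda)S\preceq\hat S\preceq(1+3\lambda)S$. Let $(1,\hat\theta)$ be the first column of $\hat S$ divided by its first entry. This rule commutes with affine changes of $x$, so we may compute its error when $S=I$. That error is at most $3\lambda/(1-3\lambda)\le1$.
\end{proof}

\section{Conclusion}

We have studied how much interaction a shuffle protocol needs in order to fit its noise to the data. One round suffices for the scale in any dimension \cite{DLFSY24}, and for the shape in two dimensions. From three dimensions on, adapting to the shape takes $\Theta(\log U/\log n)$ rounds in both of our models, even if a polynomial ratio is acceptable. The same obstacle determines the round complexity of locally private Gaussian estimation.

Two questions remain open. First, our multi-round bounds do not match for polylogarithmic ratios. When $U=n$, robust sequential protocols need $\Omega(\log n/\log\log n)$ rounds, while Theorem~\ref{th:multi} uses about the square of that. Second, the ratio in Theorem~\ref{th:multi} grows at least exponentially with $d$. A protocol for worst-case data with polynomial dependence on $d$ would be of interest for private machine learning.

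\end{document}
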